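# The Optimal RMS Gain of Stabilizing Adaptive Controllers for Parameter-dependent Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider discrete-time linear systems whose unknown constant parameters lie in a compact set, under the standard regularity assumptions of $\mathbf H_\infty$ control. We determine the optimal worst-case RMS gain over all deterministic causal output-feedback controllers that keep the signals bounded under bounded disturbances. It is the supremum, over a reference plant and a prior on the parameters, of the smaller of two thresholds: one for sinusoidal probing and one for linear feedback. Suppose further that the disturbances add to the plant input and output, and that the regulated signals are the control and the measurement. Then, with $n_u$ control inputs, the optimal gain is at most $\sqrt{1+n_u}$ times the worst-case optimum for known parameters. This constant is best possible.

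**Keywords:** Adaptive control, Minmax problems, $\mathbf H_\infty$-norm, RMS gain, Parameter-dependent linear systems

## 1 Introduction

The subject of this report is the family of systems

$$
\begin{aligned}
x(t+1)&=Ax+B_uu+B_ww,\qquad x(0)=x_0,\\
y&=C_yx+D_{yw}w,\\
z&=C_zx+D_{zu}u+D_{zw}w.
\end{aligned}\tag{1.1}
$$

Here $u(t)\in\mathbf R^{n_u}$ is the control, $y$ the measurement, $w$ the disturbance and $z$ the regulated output. The matrices are real and depend continuously on an unknown constant $q$ in a compact set $\mathcal Q\subset\mathbf R^m$. Throughout, we make the usual assumptions for every $q$:

**(A1)** $(A,B_u)$ is stabilizable and $(C_y,A)$ is detectable.

**(A2)** $\Theta_q(\zeta)=\begin{bmatrix}A-\zeta I&B_w\\C_y&D_{yw}\end{bmatrix}$ has full row rank for $|\zeta|=1$.

**(A3)** $\begin{bmatrix}A-\zeta I&B_u\\C_z&D_{zu}\end{bmatrix}$ has full column rank for $|\zeta|=1$.

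For a finite-order linear time-invariant (LTI) controller $K$, let $P_{\rm cl}(q,K)$ be the transfer matrix from $w$ to $z$. Its norm is taken to be infinite unless $K$ internally stabilizes plant $q$. A design that is frozen before $q$ is known, and one that is chosen afterwards, lead respectively to

$$
\mathcal H_{\rm minmax}=\inf_K\sup_q\|P_{\rm cl}(q,K)\|_\infty,\qquad
\mathcal H_{\rm maxmin}=\sup_q\inf_K\|P_{\rm cl}(q,K)\|_\infty .
$$

Balemi and Balakrishnan [1] treat the first problem by branch and bound, in continuous time and for designs of fixed structure. Their objective is the worst-case RMS gain, and their lower bound comes from exchanging minimum and maximum. The gap between the two quantities can be infinite.

A design need not be frozen, however. We ask for the least RMS gain that *any* stabilizing controller can guarantee.

A *controller* is an arbitrary sequence of maps $u(t)=\mu_t(y(0),\dots,y(t))$. It *achieves* $\gamma$ if, for every $q$, every $x_0$ and every bounded $w$, the signals $u,y$ are bounded and

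$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\big(|z(t)|^2-\gamma^2|w(t)|^2\big)\le0. \tag{1.2}
$$

When the RMS values exist, (1.2) reads $\|z\|_{RMS}\le\gamma\|w\|_{RMS}$. No bound on $w$ is given to the controller. Let $\mathcal H_{\rm ad}$ be the infimum of the achievable $\gamma>0$.

Theorem 2.3 gives an exact frequency-domain formula for $\mathcal H_{\rm ad}$. We apply it to the standard four-block problem

$$
y=P_q(u+w_1)+w_2,\qquad z=(u,y), \tag{1.3}
$$

where $P_q=C_y(\zeta I-A)^{-1}B_u$. For known $q$, the optimal gain in (1.3) is the reciprocal of the optimal gap-metric stability margin [8]. Theorem 3.3 shows that for (1.3)

$$
\mathcal H_{\rm maxmin}\le\mathcal H_{\rm ad}\le\sqrt{1+n_u}\;\mathcal H_{\rm maxmin},
$$

and section 4.1 shows that the constant is sharp for every $n_u$. With one input, ignorance of the plant thus costs at most a factor $\sqrt2$ in (1.3). The order of the plant, the number of parameters and the size of $\mathcal Q$ play no role, and the plants may be unstable and nonminimum phase.

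Stabilization of compact families by switching is due to Fu and Barmish [7]; see [17] for a recent treatment. Minimax adaptive control [3, 18, 15, 12] concerns the induced $\ell_2$ gain. There the optimum is described by a Bellman equation, matrix inequalities give upper bounds for finite families, and special classes have been studied in detail [16]. Ho [10] finds the exact peak performance for a scalar plant. Criterion (1.2) is less demanding than an $\ell_2$ gain bound, since it does not charge for a finite learning transient.

Asymptotic criteria were studied by Krause, Khargonekar and Stein [13] and by Poolla and Shamma [14], in formulations where known-parameter performance can be approached. Under the present criterion it generally cannot, and the formula measures the loss.

**Notation.** We call $v=(u,y)$ the *data*. The restriction of a signal to $[0,T)$, extended by zero, is $v^T$. The $\ell^2$ norm is $\|\cdot\|$, and $\ell^2_+$ consists of the square-summable signals that vanish for $t<0$. For a Hermitian matrix function $\Pi$ on the unit circle,

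$$\Pi[v]=\frac1{2\pi}\int_0^{2\pi}\hat v^*\,\Pi\,\hat v\,d\theta .$$

The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line.

## 2 The Formula and the Switching Algorithm

### 2.1 Quadratic forms in the data

We first attach to each plant a quadratic cost that can be evaluated from the data. A time-domain reduction of this kind is used in [15, 12].

For $|\zeta|=1$, a *$\zeta$-solution* of plant $q$ is a complex vector $(x,w,z,u,y)$ satisfying the equations (1.1) with $\zeta x$ in place of $x(t+1)$. Let $G_q(\zeta)$ be the space of data of the $\zeta$-solutions with $w=0$.

Let $\gamma_0$ be the supremum of $|z|/|w|$ over all $q$, all $\zeta$ and all nonzero $\zeta$-solutions with $v=0$. Put $\gamma_0=0$ if there are none. Such solutions have $w\ne0$ by detectability, so $\gamma_0<\infty$ by compactness. For $\gamma>\gamma_0$ define

$$
v^*\Pi_q^\gamma(\zeta)v=\max\big\{\gamma^{-1}|z|^2-\gamma|w|^2:\ \zeta\text{-solutions of plant }q\text{ with data }v\big\}. \tag{2.1}
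$$

Similarly, let $v^*W_q(\zeta)v$ be the least $|w|^2$ among these solutions. The kernel of $W_q(\zeta)$ is $G_q(\zeta)$.

**Lemma 2.1** *(a) The maximizer in (2.1) is unique and linear in $v$. Its matrix, the matrices $\Pi_q^\gamma$ and $W_q$, and a right inverse of $\Theta_q$ are real-rational in $\zeta$ and continuous in $(q,\zeta)$. Their Fourier coefficients are bounded by $C\rho^{|t|}$, uniformly in $q$.*

*(b) If $\gamma_0<\gamma'<\gamma$, there is $\epsilon>0$ with $\Pi_q^{\gamma}+\epsilon I\preceq\Pi_q^{\gamma'}$ for all $q,\zeta$.*

**Proof:** The constraint in (2.1) is $\Theta_q(\zeta)(x,w)=(-B_uu,y)$. The matrix $\Theta_q$ is onto, and the quadratic part of the objective is negative definite on its kernel. Hence the Lagrange equations are nonsingular.

Write $\Theta_q(1/\zeta)^{\mathsf T}$ for $\Theta_q(\zeta)^*$ in these equations. By compactness they stay nonsingular on an annulus independent of $q$, and Cauchy's estimates apply. The same reasoning covers $W_q$ and $\Theta_q^*(\Theta_q\Theta_q^*)^{-1}$. This proves (a).

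By (A3) and compactness, $|z|^2+|w|^2\ge c|v|^2$ on all $\zeta$-solutions. Evaluating the objective for $\gamma'$ at the maximizer for $\gamma$ gives (b). ■

Put $J_T=\sum_{t=0}^{T-1}(\gamma^{-1}|z|^2-\gamma|w|^2)$.

**Lemma 2.2** *Let $\gamma>\gamma_0$. There is $C$ such that the following hold for every $q$.*

*(a) A trajectory of plant $q$ with $|x|,|w|,|v|\le M$ satisfies $J_T\le\Pi_q^\gamma[v^T]+CM^2$ for all $T$.*

*(b) Every bounded sequence $v$ is the data of a bounded trajectory of plant $q$ with $J_T\ge\Pi_q^\gamma[v^T]-C\|v\|_\infty^2$ for all $T$.*

**Proof:** (a) The truncated trajectory satisfies the equations on $\mathbf Z$, apart from defects of size at most $M$ in the state equation at $t=-1$ and $t=T-1$. The right inverse of $\Theta_q$ removes the defects by a correction to $(x,w,z)$ of $\ell^1$ norm at most $CM$. The data remain $v^T$. The total cost of the corrected trajectory differs from $J_T$ by at most $CM^2$, and it is at most $\Pi_q^\gamma[v^T]$ by Parseval's identity.

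(b) Extend $v$ by zero to $t<0$, and convolve it with the Fourier coefficients of the maximizer. This gives a bounded trajectory with data $v$. The same operation on $v^T$ gives a trajectory of total cost $\Pi_q^\gamma[v^T]$. The latter differs from the truncation of the former by at most $C\|v\|_\infty$ in $\ell^1$. ■

Part (b) says that bounded data never exclude a plant.

### 2.2 The formula for $\mathcal H_{\rm ad}$

A *prior* $\lambda$ is a finitely supported probability distribution on $\mathcal Q$. We write $\Pi_\lambda^\gamma=\sum_q\lambda_q\Pi_q^\gamma$, and likewise $W_\lambda$. The *graph* $\mathcal K(\zeta)$ of an LTI controller $K$ is the set of $(u,y)$ for which

$$\zeta\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky$$

has a solution $\xi$.

For a reference plant $p\in\mathcal Q$, which need not lie in the support of $\lambda$, consider two conditions at level $\gamma$.

**(C1)** *Probing.* There are $\zeta$ and $v\in G_p(\zeta)$ with $v^*\Pi_\lambda^\gamma(\zeta)v<0$.

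**(C2)** *Feedback.* There are an LTI controller $K$ stabilizing plant $p$ and a constant $c>0$ with $v^*\Pi_\lambda^\gamma(\zeta)v\le-c|v|^2$ for all $\zeta$ and all $v\in\mathcal K(\zeta)$.

Under (C1), plant $p$ can be driven along a sinusoid that the plants in the prior can imitate, on average, only with a large disturbance. Condition (C2) is a linear synthesis problem for a single plant. The two conditions correspond to the two roles of the input in Feldbaum's dual control [5].

By Lemma 2.1(b), each condition persists as $\gamma$ increases. Define

$$\Phi(p,\lambda)=\inf\{\gamma>\gamma_0:\ \text{(C1) or (C2) holds}\}.$$

**Theorem 2.3** *Under (A1)–(A3),*

$$
\mathcal H_{\rm ad}=\sup_{p,\lambda}\Phi(p,\lambda)<\infty. \tag{2.2}
$$

*Moreover, for each $\gamma>\mathcal H_{\rm ad}$ there are a controller and a constant $\beta$ such that, for all $q$, $x_0$, bounded $w$ and $T$,*

$$
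\|x\|_\infty+\|v\|_\infty\le\beta M,\qquad \|z^T\|^2\le\gamma^2\|w^T\|^2+\beta M^2, \tag{2.3}
$$

*where $M=|x_0|+\|w\|_\infty$.*

The inequality $\mathcal H_{\rm ad}\ge\sup\Phi$ is proved in section 3.2. The controller is described next. The appendix proves that it satisfies (2.3), and that $\sup\Phi$ is finite.

**Remark:** If $\lambda$ is concentrated at $p$, then (C1) is impossible and (C2) implies $\|P_{\rm cl}(p,K)\|_\infty\le\gamma$. Hence $\mathcal H_{\rm maxmin}\le\mathcal H_{\rm ad}$. The inequality $\mathcal H_{\rm ad}\le\mathcal H_{\rm minmax}$ is immediate.

### 2.3 The switching algorithm

Let $\gamma>\gamma'>\sup\Phi$. By Lemma 2.1 we can choose $\epsilon>0$ and points $q_1,\dots,q_d$ such that

$$
\text{for each }q\text{ there is }i\text{ with }\quad\Pi_q^\gamma+\epsilon I\preceq\Pi_i:=\Pi_{q_i}^{\gamma'}. \tag{2.4}
$$

In this subsection priors are supported on these points, and $\Pi_\lambda=\sum\lambda_i\Pi_i$.

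A *mode* consists of an LTI controller $K$ and a real sinusoid $(u_*,y_*)$, possibly zero. To run it at *scale* $R$ is to reset the state $\xi$ of $K$ to zero and apply

$$u=Ru_*+K(y-Ry_*).$$

**Lemma 2.4** *Suppose that (C1) or (C2) holds at level $\gamma'$ for every $p$ and every prior on $q_1,\dots,q_d$. Then there are a cover $U_1,\dots,U_\nu$ of $\mathcal Q$, an assignment of one of finitely many modes to each pair $(j,\lambda)$, and constants $C_0\ge1$, $c$, $\rho$ with the following property.*

*Let $q\in U_j$, and run mode $(j,\lambda)$ at scale $R$ from time $\tau$. If $\|w\|_\infty\le R$ and $|x(\tau)|\le aR$, then for $t\ge\tau$*

$$
|x(t)|+|\xi(t)|+|v(t)|\le C_0R(1+a\rho^{t-\tau}), \tag{2.5}
$$

*and the restriction $\bar v$ of the data to $[\tau,t]$ satisfies*

$$
\Pi_\lambda[\bar v]\le-c\|\bar v\|^2+C_0(1+a)^2R^2. \tag{2.6}
$$

The proof is in the appendix. We need two more constants. By compactness, finitely many stable observers serve all the plants, so

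$$
|x(t)|\le C_1\big(M+\max_{t'<t}|v(t')|\big). \tag{2.7}
$$

By Lemma 2.1(a), whenever the support of $v$ precedes that of $v'$,

$$
\big|\Pi_i[v+v']-\Pi_i[v]-\Pi_i[v']\big|\le C_2\|v\|_\infty\|v'\|_\infty . \tag{2.8}
$$

Put $a=2\max(C_0,C_1)$ and $b=C_0(1+a)$, and choose $\ell$ so large that

$$
c\ell\ge C_0(1+a)^2,\qquad a\rho^{\ell/b^2}\le1,\qquad \epsilon\ell\ge C_2b^2+1. \tag{2.9}
$$

The controller keeps a score vector $S\in\mathbf R^d$, with positive part $S^+$. Its choice of prior is Blackwell's rule [2], in the form used in [9]. The cyclic search over $j$ follows the idea of [7].

**The Algorithm**

> apply $u=0$ until the first $t$ with $y(t)\ne0$, and start the loop at that time;
> $R:=|y(t)|$; $j:=1$; $S:=0$;
> repeat {
> - $\lambda:=S^+/\sum_iS_i^+$ (uniform if $S^+=0$);
> - run mode $(j,\lambda)$ at scale $R$, recording the data as a block $\bar v$;
> - end the block after the first sample at which $|\xi|+|v|>bR$ (*overflow*) or $\|\bar v\|^2\ge\ell R^2$;
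> - $g:=(\Pi_1[\bar v],\dots,\Pi_d[\bar v])$;
> - if there was no overflow and $\lambda\cdot g\le0$, *accept*: $S:=S+g$;
> - otherwise *reject*: advance $j$ cyclically; $S:=0$; $R:=2\max(R,\ \text{largest }|v|\text{ so far})$;
>
> }

Blocks are measured by energy rather than by time, and a block may last forever. This keeps the cost of switching a small fraction of the signal energy, even when the disturbance is intermittent.

## 3 Bound Computations

### 3.1 A loop transformation

Fix a plant $p$, and choose $F,L$ so that $A+B_uF$ and $A-LC_y$ are stable. The observer

$$
\hat x(t+1)=A\hat x+B_uu+Lr,\qquad r=y-C_y\hat x,\qquad s=u-F\hat x,\qquad \hat x(0)=0 \tag{3.1}
$$

defines the Youla coordinates $(r,s)$ of the data. The map $v\mapsto(r,s)$ is causal and stable. So is its inverse, which we write as

$$v=Xr+Ns .$$

The range of $N(\zeta)$ is $G_p(\zeta)$, which therefore has dimension $n_u$. The closed subspace $\mathcal G_p=N\ell^2_+$ consists of the square-summable data that plant $p$ produces from rest with $w=0$. For any stable transfer matrix $Y$, setting $s=Yr$ in (3.1) gives an LTI controller that stabilizes $p$.

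Given $\Pi$, put $\Psi=[X\ N]^*\Pi[X\ N]$. Then $\Pi$ is positive definite on $G_p(\zeta)$ exactly when the block $\Psi_{ss}(\zeta)$ is positive definite.

We use two classical facts about real-rational matrices without poles on the circle [6].

- A matrix that is positive definite on the circle factors as $\Lambda^*\Lambda$, with $\Lambda$ and $\Lambda^{-1}$ stable and real-rational.
- (Nehari.) Let $P_-$ be restriction to $t<0$. If $r\mapsto P_-Hr$ has norm less than one on $\ell^2_+$, then $\|H+Y\|_\infty\le1$ for some stable real-rational $Y$.

**Lemma 3.1** *Let $\Pi$ be real-rational, Hermitian and without poles on the circle. Suppose that $\Psi_{ss}\succ0$ there, and that*

$$
\inf_{s\in\ell^2_+}\Psi[r,s]\le0\qquad\text{for every }r\in\ell^2_+. \tag{3.2}
$$

*Then, for every $\eta>0$, some LTI controller stabilizing $p$ satisfies $v^*\Pi v\le\eta|v|^2$ on its graph.*

**Proof:** Factor $\Psi_{ss}=\Lambda^*\Lambda$, and put $H=\Lambda^{-*}\Psi_{sr}$ and $\Omega=H^*H-\Psi_{rr}$. The form $\Psi$ equals $|\Lambda s+Hr|^2-r^*\Omega r$. Hence

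$$
\inf_{s\in\ell^2_+}\Psi[r,s]=\|P_-Hr\|^2-\Omega[r]. \tag{3.3}
$$

By (3.2), $\Omega\succeq0$. For $\delta>0$, factor $\Omega+\delta I=\Gamma^*\Gamma$. Then

$$\|P_-Hr\|^2\le\|\Gamma r\|^2-\delta\|r\|^2 ,$$

so Nehari's theorem gives a stable $Y$ with $\|H\Gamma^{-1}+Y\|_\infty\le1$. On the graph of the controller $s=\Lambda^{-1}Y\Gamma r$, the form is at most $\delta|r|^2\le C\delta|v|^2$. Here $C$ does not depend on $\delta$, so a small $\delta$ suffices. ■

### 3.2 Lower bound for $\mathcal H_{\rm ad}$

For a known plant, nonlinear controllers do not improve the optimal $\mathbf H_\infty$ gain [11]. The next proposition is an analogue for a prior. It assumes no continuity of the controller and no uniform bound on its response.

**Proposition 3.2** *Suppose that some controller achieves $\gamma>\gamma_0$, and that $\Pi=\Pi_\lambda^\gamma$ is positive definite on every $G_p(\zeta)$. Then (3.2) holds.*

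**Proof:** Let $v$ be any bounded sequence that obeys the control law. By Lemma 2.2(b), it is closed-loop data for every plant, with a bounded disturbance. Applying (1.2) to each plant and averaging over $\lambda$ gives

$$
\limsup_{T\to\infty}\Pi[v^T]/T\le0. \tag{3.4}
$$

Given any bounded $r$, equations (3.1) and the control law determine $v$ and $s$ recursively and causally. We claim that they are bounded. The right inverse of $\Theta_p$ supplies bounded $e,w$ with

$$e(t+1)=Ae+B_ww-Lr,\qquad r=C_ye+D_{yw}w .$$

Then $x=\hat x+e$ is a closed-loop trajectory of plant $p$ with disturbance $w$ and data $v$. Thus $v$ is bounded, and so is $s$.

Suppose now that (3.2) fails. The expression (3.3) is continuous in $r$. Hence some $r_0$ supported on a finite interval $[0,d)$ satisfies

$$\delta:=\inf_{s\in\ell^2_+}\Psi[r_0,s]>0 .$$

For a sequence of signs $\sigma=(\sigma_k)_{k\ge0}$, apply

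$$r=\sum_k\sigma_k\,r_0(\cdot-kd).$$

Each $s(t)$ depends only on the signs with $kd\le t$. The sets $\{\sigma:\|s\|_\infty\le i\}$, $i=1,2,\dots$, are therefore closed in the product topology, and they cover the space of sign sequences. By Baire's theorem, one of them contains all sequences with some fixed prefix $\sigma_0,\dots,\sigma_{k_0-1}$.

Fix this prefix, and let the remaining signs be independent and uniform. The signals $r,s,v$ are now bounded uniformly in the signs. For $T=nd$ with $n>k_0$, write

$$
s^T=\mathbf Es^T+\sum_{k=k_0}^{n-1}\sigma_ks_k+s',\qquad s_k=\mathbf E(\sigma_ks^T).
$$

The remainder $s'$ has mean zero and is uncorrelated with each sign. By causality, $s_k$ vanishes before time $kd$. Orthogonality gives

$$
\mathbf E\,\Psi[r^T,s^T]=\Psi[\mathbf Er^T,\mathbf Es^T]+\sum_{k=k_0}^{n-1}\Psi[r_0(\cdot-kd),s_k]+\mathbf E\,\Psi[0,s'].
$$

The first term is bounded below independently of $n$, because $\mathbf Er^T$ is fixed and $\Psi_{ss}\succ0$. Each term of the sum is at least $\delta$, by time invariance. The last term is nonnegative.

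Finally, $Xr^T+Ns^T$ differs from $v^T$ only by a uniformly bounded, exponentially decaying tail. Therefore

$$\mathbf E\,\Pi[v^T]\ge(n-k_0)\delta-C .$$

The variables $\Pi[v^T]/T$ are uniformly bounded, so Fatou's lemma gives $\mathbf E\limsup\Pi[v^T]/T\ge\delta/d$. This contradicts (3.4). ■

**Proof that $\mathcal H_{\rm ad}\ge\sup\Phi$:** Let a controller achieve $\gamma_1$.

First, $\gamma_1\ge\gamma_0$. Otherwise some $\zeta$-solution has $v=0$ and $|z|>\gamma_1|w|$. Multiply it by $\zeta^t$. The real or the imaginary part is a bounded trajectory with zero data and with positive mean of $|z|^2-\gamma_1^2|w|^2$. Add a large multiple of it to the closed-loop trajectory with $x_0=0$ and $w=0$, which is bounded by (2.7). The data do not change, and (1.2) is violated.

Now fix $(p,\lambda)$ and $\gamma>\gamma'>\gamma_1$, and suppose that (C1) fails at level $\gamma$. Then $\Pi_\lambda^{\gamma'}\succeq\Pi_\lambda^\gamma+\epsilon I$ is positive definite on every $G_p(\zeta)$. Apply Proposition 3.2 at level $\gamma'$, and then Lemma 3.1 with $\eta=\epsilon/2$. This gives (C2) at level $\gamma$. Hence $\Phi(p,\lambda)\le\gamma_1$. ■

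### 3.3 Upper bounds in terms of $\mathcal H_{\rm maxmin}$

Suppose now that $z=(u,y)$. Then $\gamma_0=0$ and

$$\Pi_q^\gamma=\gamma^{-1}I-\gamma W_q .$$

Let $E_q(\zeta)$ be the orthogonal projector onto $G_q(\zeta)^\perp$. In problem (1.3), the data $v$ are consistent with $w$ exactly when $v+(w_1,-w_2)\in G_q(\zeta)$, so there $W_q=E_q$. In that problem (A2) and (A3) follow from (A1).

**Theorem 3.3** *Assume (A1)–(A3) and $z=(u,y)$. Let the nonzero eigenvalues of all the matrices $W_q(\zeta)$ lie in $[\alpha,\chi\alpha]$, where $\alpha>0$. Then*

$$
\mathcal H_{\rm ad}\le\sqrt{1+\chi n_u}\;\mathcal H_{\rm maxmin}.
$$

*For problem (1.3) one has $\chi=1$, and*

$$
\mathcal H_{\rm ad}^2\le\min\big\{(1+n_u)\mathcal H_{\rm maxmin}^2,\ \ n_u+4\mathcal H_{\rm maxmin}^2\big\}.
$$

**Proof:** Let $h>\mathcal H_{\rm maxmin}$, and choose controllers $K_q$ with $\|P_{\rm cl}(q,K_q)\|_\infty<h$. A vector $v$ in the graph of $K_q$ is the closed-loop response to every disturbance consistent with it. Thus

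$$
|v|^2\le h^2\,v^*W_qv\qquad\text{on the graph of }K_q. \tag{3.5}
$$

We use the parallel projection of the loop [4]. Given $v=(u,y)$, define $V_qv=(\tilde u,\tilde y)$ by

$$y-\tilde y=P_q(u-\tilde u),\qquad \tilde u=K_q\tilde y,$$

starting from rest. The map $V_q$ is causal and stable, and $v-V_qv\in\mathcal G_q$ for $v\in\ell^2_+$. At each frequency, $V_qv$ lies in the graph of $K_q$ and differs from $v$ by an element of $\ker W_q$. By (3.5),

$$
V_q^*V_q\preceq h^2W_q,\qquad\text{and hence}\qquad \operatorname{dist}(v,\mathcal G_q)^2\le h^2W_q[v]\quad(v\in\ell_+^2). \tag{3.6}
$$

Take $\gamma>\gamma'>h\sqrt{1+\chi n_u}$. Fix $(p,\lambda)$ and suppose that (C1) fails at level $\gamma$, so that $W_\lambda\preceq\gamma^{-2}I$ on $G_p(\zeta)$. The projectors $E_p$ and $E_q$ have equal trace, and $\alpha E_q\preceq W_q$. Therefore, at every frequency,

$$
\alpha\sum_q\lambda_q\operatorname{tr}E_p(I-E_q)
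=\alpha\sum_q\lambda_q\operatorname{tr}E_q(I-E_p)
\le\operatorname{tr}W_\lambda(I-E_p)\le\frac{n_u}{\gamma^2}. \tag{3.7}
$$

Let $e\in\ell^2_+$ be orthogonal to $\mathcal G_p$, and let $e_q$ be its orthogonal projection onto $\mathcal G_q$. For $g\in\mathcal G_q$ we have $\langle e,g\rangle=\langle e,V_pg\rangle$, because $g-V_pg\in\mathcal G_p$.

By (3.6), the function $f=V_p^*\hat e$ satisfies $f=E_pf$ and $|f|^2\le h^2\chi\alpha|\hat e|^2$. Since $\hat g(\zeta)\in G_q(\zeta)$, maximizing over unit vectors $g$ gives

$$
\|e_q\|^2\le\frac1{2\pi}\int|(I-E_q)E_pf|^2\,d\theta
\le\frac{h^2\chi\alpha}{2\pi}\int\operatorname{tr}\big(E_p(I-E_q)\big)\,|\hat e|^2\,d\theta .
$$

Now average the identity $\|e\|^2=\operatorname{dist}(e,\mathcal G_q)^2+\|e_q\|^2$ over $\lambda$. By (3.6) and (3.7),

$$
\|e\|^2\le h^2W_\lambda[e]+\frac{h^2\chi n_u}{\gamma^2}\|e\|^2 .
$$

The choice of $\gamma'$ yields $W_\lambda[e]\ge\|e\|^2/\gamma'^2$, that is, $\Pi_\lambda^{\gamma'}[e]\le0$.

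Every coset $Xr+\mathcal G_p$ contains such a vector $e$, so (3.2) holds for $\Pi_\lambda^{\gamma'}$. Also, $\Pi_\lambda^{\gamma'}\succeq\Pi_\lambda^\gamma+\epsilon I$ is positive definite on $G_p(\zeta)$. Lemma 3.1 with $\eta=\epsilon/2$ gives (C2) at level $\gamma$. The first bound follows from Theorem 2.3.

For the remaining bound, let $W_q=E_q$ and $\gamma^2>n_u+4h^2$, and again suppose that (C1) fails. By (3.7), $W_\lambda\succeq(1-n_u/\gamma^2)I$ on $G_p(\zeta)^\perp$. A unit vector $v$ in the graph of $K_p$ has $|E_pv|\ge1/h$ by (3.5). The triangle inequality gives

$$
|W_\lambda^{1/2}v|\ge\frac{\sqrt{1-n_u/\gamma^2}}{h}-\frac1\gamma>\frac1\gamma .
$$

Thus $K_p$ satisfies (C2). ■

### 3.4 Computational issues

As in [1], guaranteed upper and lower bounds can be refined until they meet. We make no claim of efficiency.

**Proposition 3.4** *Assume (A1)–(A3). Let $\mathcal Q$ be a rectangle with rational vertices, and let the entries in (1.1) be rational functions of $q$ with rational coefficients and with denominators that do not vanish on $\mathcal Q$. Then $\mathcal H_{\rm ad}$ can be computed to any absolute accuracy in finitely many steps.*

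**Proof:** Both $\gamma_0$ and $\Pi_q^\gamma(\zeta)$ are definable in the first-order theory of the reals, which is decidable by Tarski's theorem. In particular, the lower bound $\gamma_0$ is computable.

*Upper bounds.* Enumerate rational $\gamma>\gamma_0$ and integers $d$. Decide whether there are $\gamma'\in(\gamma_0,\gamma)$, $\epsilon>0$ and $q_1,\dots,q_d$ that satisfy (2.4) and the hypothesis of Lemma 2.4, with controllers of order at most $d$ in (C2). If so, the algorithm of section 2.3 achieves $\gamma$. If $\gamma>\mathcal H_{\rm ad}$, the test succeeds for large $d$, because the finite cover in appendix A.1 bounds the orders.

*Lower bounds.* Enumerate rational $\gamma>\gamma_0$, rational $p,\lambda,F,L$, and finitely supported rational $r$. Search for a case in which $F,L$ are stabilizing, $\Psi_{ss}\succ0$, and (3.3) is positive. The number (3.3) can be approximated to any accuracy, since the positive definite Toeplitz operator of $\Psi_{ss}$ is inverted by a Neumann series with a computable rate.

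A success proves $\mathcal H_{\rm ad}\ge\gamma$, by Proposition 3.2. If $\gamma_0<\gamma<\mathcal H_{\rm ad}$, then (2.2) and Lemmas 2.1(b) and 3.1 provide real data that pass this test. The inequalities are strict, so nearby rational data pass it too.

Run the two searches in parallel until the bounds are close enough. ■

## 4 Examples

### 4.1 A family attaining the constant $\sqrt{1+n_u}$

In (1.3), take

$$
P_q(\zeta)=\phi(\zeta)\,q^{\mathsf T},\qquad q\in[-1,1]^{n_u},\qquad
\phi(\zeta)=\frac{\sum_{k=1}^n\zeta^{-k}/k}{\sum_{k=1}^n1/k},
$$

realized by a shift register. Then $\phi(1)=1$, and $|\phi|\le1$ for $|\zeta|\ge1$. The sums $\sum_{k\le n}\sin(k\theta)/k$ are uniformly bounded. By the maximum principle, $|\operatorname{Im}\phi|\le\delta_n$ for $|\zeta|\ge1$, where $\delta_n\to0$.

If $q$ is known, use $u=-\phi\,q\,y$. The return difference satisfies

$$\operatorname{Re}(1+\phi^2|q|^2)\ge(1-2n_u\delta_n^2)(1+|\phi|^2|q|^2).$$

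For large $n$ the loop is therefore stable. Its gain at $\zeta$ is $(1+|\phi|^2|q|^2)/|1+\phi^2|q|^2|$, so

$$\mathcal H_{\rm maxmin}\le(1-2n_u\delta_n^2)^{-1}\longrightarrow1 .$$

Now take $p=0$, and let $\lambda$ be uniform on the vertices of the cube. Then

$$v^*W_\lambda v=\frac{|y|^2+|\phi|^2|u|^2}{1+n_u|\phi|^2}.$$

Put $\gamma^2=1+n_u$. On $G_0(\zeta)=\{y=0\}$ we have $W_\lambda\preceq\gamma^{-2}I$, so (C1) fails. Also $\Pi_\lambda^\gamma(1)=0$, so (C2) fails. On the other hand, the controller $u=0$ has gain at most $\gamma$ for every $q$. Hence

$$\mathcal H_{\rm ad}=\mathcal H_{\rm minmax}=\sqrt{1+n_u}.$$

The constant $\sqrt{1+n_u}$ in Theorem 3.3 cannot be lowered, even for stable single-output plants with interval parameters.

### 4.2 A family where probing determines the value

Let $q\in\{-1,1\}$ and $\kappa>0$. Let $u_1,w_1\in\mathbf R^2$ and $u_2,w_2\in\mathbf R$, and put

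$$
y_1=w_1,\qquad y_2(t)=\kappa q\,u_2(t-1)+w_2(t),\qquad z=(qw_1-u_1,\ u_2).
$$

The first channel cancels a measured disturbance if the sign $q$ is known, so $\mathcal H_{\rm maxmin}=0$. The second channel serves only to learn the sign.

For a prior with mean $\bar q$, the form $\gamma\Pi_\lambda^\gamma$ is

$$
|u_1-\bar qy_1|^2+(1-\bar q^2-\gamma^2)|y_1|^2+|u_2|^2-\gamma^2\sum_q\lambda_q|y_2-\kappa qu_2/\zeta|^2 .
$$

By symmetry we may take $p=1$. Condition (C1) then reads $2\kappa^2\gamma^2(1-\bar q)>1$.

Condition (C2) is equivalent to $\gamma^2>1-\bar q^2$. For sufficiency, use $u_1=\bar qy_1$ and $u_2=0$. For necessity, note that the graph of a stabilizing controller has dimension at least three, so it contains a nonzero vector with $u_2=y_2=0$.

By (2.2),

$$
\mathcal H_{\rm ad}=\max\Big\{\gamma\in(0,1]:\ 2\kappa^2\gamma^2\big(1-\sqrt{1-\gamma^2}\big)\le1\Big\}.
$$

The same dimension count with $\bar q=0$, together with the controller $u=0$, gives $\mathcal H_{\rm minmax}=1$.

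Adaptation is thus useless for $\kappa^2\le1/2$. For larger $\kappa$ the three quantities are distinct, and $\mathcal H_{\rm ad}\sim\kappa^{-1/2}$ as $\kappa\to\infty$. The example shows that (C1) cannot be omitted from the formula. It also shows that no bound proportional to $\mathcal H_{\rm maxmin}$ holds for arbitrary regulated outputs.

## 5 Conclusions

For compact families of discrete-time plants satisfying (A1)–(A3), we have determined the optimal RMS gain over all deterministic causal controllers that keep the signals bounded.

- The optimization over nonlinear controllers reduces to two linear tests for each reference plant and prior.
- Switching among finitely many LTI controllers and probing sinusoids comes arbitrarily close to the optimum.
- In the four-block problem, the sharp price of not knowing the plant is the factor $\sqrt{1+n_u}$.

The transient constant $\beta$ in (2.3) may be very large. Since the term $\beta M^2$ involves the peak of the disturbance, (2.3) is not an induced $\ell_2$ gain bound. Continuous-time plants and time-varying parameters have not been treated.

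## A Proof of the upper bound in Theorem 2.3

### A.1 Construction of the modes

**Proof of Lemma 2.4:** Fix $(p,\lambda)$. We construct one mode that works for all $(q,\lambda')$ in a neighborhood of this pair. Its controller will stabilize $p$, and hence will stabilize nearby plants with a uniform exponential rate. This gives (2.5), so only (2.6) needs proof.

*Suppose (C2) holds.* Use its controller, with no sinusoid. Let $\tilde v$ be the closed-loop response of plant $q$, from rest, to the restriction of $w$ to $[\tau,t]$. Its Fourier transform lies in $\mathcal K(\zeta)$, so $\Pi_{\lambda'}[\tilde v]\le-c\|\tilde v\|^2$ for $\lambda'$ near $\lambda$.

The difference $\bar v-\tilde v$ consists of an initial transient and a final tail, so its norm is at most $C(1+a)R$. Expanding the quadratic form and using Young's inequality gives (2.6).

*Suppose (C1) holds*, with frequency $\zeta$ and vector $v_*$. If $\zeta=\pm1$, we may take $v_*$ real. Use any $K$ that stabilizes $p$, together with the sinusoid $\omega\operatorname{Re}(\zeta^tv_*)$. The amplitude $\omega\ge1$ is chosen below.

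On plant $q$ with $w=0$, the steady-state data are $\omega R\operatorname{Re}(\zeta^tv_*(q))$. Here $v_*(q)\in G_q(\zeta)$ is continuous in $q$, and $v_*(p)=v_*$. Thus

$$v_*(q)^*\Pi_{\lambda'}(\zeta)v_*(q)\le-c$$

on a neighborhood of $(p,\lambda)$. On an interval of length $n$, the steady state has $\Pi_{\lambda'}$-value at most $\omega^2R^2(C-cn)$.

The actual data differ from the steady state by a disturbance response of peak at most $CR$, and by a transient of $\ell^1$ norm at most $C(\omega+a)R$. Therefore

$$
\begin{aligned}
\Pi_{\lambda'}[\bar v]&\le(C\omega-c\omega^2)nR^2+C(\omega+a)^2R^2,\\
\|\bar v\|^2&\le C\omega^2nR^2+C(\omega+a)^2R^2 ,
\end{aligned}
$$

with constants independent of $\omega$ and $a$. Fixing $\omega$ large gives (2.6).

Finally, for each $p$, finitely many of these neighborhoods cover the simplex of priors. Intersect the corresponding neighborhoods of $p$, and cover $\mathcal Q$ by finitely many such intersections. Only finitely many modes remain, so they have common constants. ■

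### A.2 Performance of the algorithm

**Proposition A.1** *The algorithm of section 2.3 satisfies (2.3).*

**Proof:** If the loop never starts, then $v=0$, and the claim follows from (2.7) and Lemma 2.2(a). Otherwise call a maximal period with constant $R$ an *epoch*. The first scale is at most $CM$, by (2.7).

*The signals are bounded.* All data preceding an epoch are bounded by its scale $R$. Within the epoch, every sample except possibly the last has $|\xi|+|v|\le bR$. By (2.7) and one step of the controller equations, the last sample is at most $C(M+R)$. The next scale $R'$ thus satisfies

$$2R\le R'\le C(M+R).$$

Suppose that an epoch has $R\ge M$ and $q\in U_j$. By (2.7), its first block starts with $|x|\le aR$. Any block of this epoch that starts in this way has no overflow, by (2.5). If it ends, its energy is at least $\ell R^2$, so it is accepted by (2.6) and (2.9). Its length is then at least $\ell/b^2$. By (2.5) and (2.9), the next block starts with $|x|\le2C_0R\le aR$. Such an epoch therefore never ends.

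Since $j$ advances cyclically, at most $\nu$ epochs have $R\ge M$. All scales are consequently at most $CM$, which gives the first part of (2.3). The scales also grow geometrically, so

$$
\sum_{\rm epochs}R^2\le CM^2. \tag{A.1}
$$

*The scores grow slowly.* An accepted block has energy at most $(\ell+b^2)R^2$, so $|g|\le CR^2$. It also has $S^+\cdot g\le0$. Hence

$$|(S+g)^+|^2\le|S^++g|^2\le|S^+|^2+|g|^2 .$$

After $k$ accepted blocks in one epoch, every score satisfies $S_i\le CR^2\sqrt k$.

*Summation.* Fix $T$, and build $v^T$ by appending its blocks in order. By (2.8), an accepted block increases $\Pi_i$ by at most $g_i+C_2b^2R^2$.

A rejected block has energy at most $\ell R^2+R'^2$, and all data up to its end are bounded by the next scale $R'$. It therefore increases $\Pi_i$ by at most $CR'^2$. An unfinished final block adds at most $CR^2$. By (A.1), these two kinds of blocks contribute at most $CM^2$ in total.

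Each accepted block has energy at least $\ell R^2$. Choose $i$ for the true parameter $q$ by (2.4), and let $k$ count the accepted blocks of an epoch that are completed before $T$. Then

$$
\begin{aligned}
\Pi_q^\gamma[v^T]&\le\Pi_i[v^T]-\epsilon\|v^T\|^2\\
&\le\sum_{\rm epochs}R^2\big(C\sqrt k+(C_2b^2-\epsilon\ell)k\big)+CM^2\\
&\le\sum_{\rm epochs}R^2\big(C\sqrt k-k\big)+CM^2\ \le\ C'M^2 .
\end{aligned}
$$

Lemma 2.2(a) now gives the second part of (2.3). ■

Since (2.3) implies (1.2), we conclude that $\mathcal H_{\rm ad}\le\sup\Phi$.

### A.3 Finiteness

**Proposition A.2** $\sup\Phi<\infty$.

**Proof:** By detectability and compactness, $|z|^2\le C(|w|^2+|v|^2)$ on all $\zeta$-solutions. For large $\gamma$ this gives

$$\Pi_q^\gamma\preceq(C/\gamma)I-(\gamma-C/\gamma)W_q .$$

For this proof, allow $\lambda$ to be any Borel probability measure on $\mathcal Q$. If $W_\lambda(\zeta)$ is nonzero on $G_p(\zeta)$ for some $\zeta$, then (C1) holds for large $\gamma$.

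Otherwise $G_p(\zeta)\subseteq G_q(\zeta)$ for all $\zeta$ and all $q$ in the support of $\lambda$. These spaces have the same dimension, so they coincide. Then $W_\lambda$ is positive definite on the range of $X(\zeta)$, which is the graph of the controller $s=0$. Thus (C2) holds for large $\gamma$.

Either condition persists near $(p,\lambda)$, with the weak topology on measures. The set of pairs $(p,\lambda)$ is compact, so one $\gamma$ serves them all. ■
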